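# ON THE LIMITING BEHAVIOR OF CRAIG'S SIMPLEX AT AND BELOW THE PURITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Craig's criterion estimates $N\ge3$ endmembers by the vertices of a minimum volume enclosing simplex (MVES) of the pixels. If the purity level $\rho$ is at most $\rho^\star=1/\sqrt{N-1}$, the abundances fill a ball, which has a continuum of MVESs. A large finite sample nevertheless has only one, and we ask where it goes as the number $L$ of independent, noise-free pixels grows. If the abundance density is continuous and positive at the boundary sphere, we prove that almost surely every limit maximizes an explicit functional of the boundary density. If the density is continuous at the sphere and vanishes on it exactly in the directions of the true facets, then Craig's criterion is *strongly consistent at* $\rho=\rho^\star$, although exact identification is impossible there. For truncated symmetric Dirichlet($\alpha$) abundances with $\rho\le\rho^\star$, the estimate converges to a scaled copy of the true simplex when $\alpha>1$, converges to the *inverted* copy when $\alpha<1$, and accumulates at every orientation when $\alpha=1$. For $\alpha\ne1$ and $\rho<\rho^\star$, its orientation is asymptotically Gaussian at rate $1/\sqrt{\log L}$, with an explicit variance.

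***Index Terms*—** Hyperspectral unmixing, minimum volume enclosing simplex, purity level, strong consistency, random polytopes

## 1. INTRODUCTION

Hyperspectral unmixing seeks the spectra of the materials in a scene from pixels that are mixtures of them. Craig [2] proposed reading these endmembers off a smallest simplex enclosing the pixels. Lin, Ambikapathi, Li and Chi [1] studied this criterion for three sources and independent abundance vectors of norm at most $\rho$. They showed that exact identification requires $\rho>1/\sqrt2$, and that this condition suffices almost surely for an infinite sample. For $N$ sources the threshold is $\rho^\star=1/\sqrt{N-1}$ [3]. The obstruction is rotational symmetry: for $\rho\le\rho^\star$ the abundances fill a ball, and all regular simplices circumscribed about it are tied.

That tie arises when one first lets $L\to\infty$ and then computes the MVES. An estimator works in the opposite order. *What does the MVES of $L$ pixels converge to when $\rho\le\rho^\star$?*

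Existing guarantees do not reach this range. Those of [3], [4], and the robustness theory of [5], require the convex hull of the abundances to contain the inscribed ball of the unit simplex. Here this fails for every $L$. The statistical analyses [6], [7] concern uniform samples from the whole simplex. In stochastic geometry, the deepest single cap missed by a random sample has been studied in [8]–[10], and our depth scale $(\log L/L)^{2/N}$ comes from that literature. Limit laws for the smallest enclosing *ball* were obtained recently in [11], [12]. For a bounded support, that problem has a unique population solution.

We show that the abundance density breaks the tie. Craig's simplex places its facets over $N$ empty caps in nearly regular position, and deep empty caps occur where the density is low. For densities continuous at the boundary sphere, Theorem 1 treats the positive case and Theorem 2 treats zeros in the true facet directions. Theorem 3 gives the fluctuations when the boundary density has nondegenerate minima in regular position. The second moment argument in Theorem 1 follows the pattern of the threshold theorem for small subgraphs of random graphs [13, Ch. 3].

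*Notations:* Throughout, $N\ge3$ and $\rho$ are fixed, $d=N-1$, and $L\to\infty$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $\mathbf 1$ is the all-one vector. Sets converge in the Hausdorff distance. The distance between two tuples of vectors is the largest distance between corresponding entries. "Almost surely" is abbreviated a.s.

## 2. SIGNAL MODEL AND ASSUMPTIONS

We use the model of [1] with $N$ sources. The pixels are $x_n=As_n$, where $A=[a_1,\dots,a_N]$, and:

- (A1) $s_n\ge0$.
- (A2) $\mathbf 1^Ts_n=1$.
- (A3) $A$ has full column rank.
- (A4) The $s_n$ are independent, with a common density on $\mathcal R(\rho)=\{s\ge0:\mathbf 1^Ts=1,\ \|s\|\le\rho\}$ that gives positive mass to every subset of positive volume.

We always assume $1/\sqrt N<\rho\le\rho^\star$. Let $\mathcal B$ and $\mathbb S$ be the closed unit ball and the unit sphere of the $d$-dimensional space $\mathbf 1^\perp$. Put
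$$c=\mathbf 1/N,\qquad r=\sqrt{\rho^2-1/N},\qquad \theta=r\sqrt{N(N-1)}\in(0,1].$$
Then $\mathcal R(\rho)=c+r\mathcal B$, and $\theta=1$ exactly when $\rho=\rho^\star$. Write $s_n=c+ry_n$, and let $\mu$ and $g$ be the law and the density of $y_n$. Our theorems also assume:

- (A5) The function $g:\mathcal B\to[0,\infty]$ is continuous at every point of $\mathbb S$ and finite at some point of $\mathbb S$.

**Definitions and Properties:**

- Let $\hat\Delta_L$ be an MVES of $y_1,\dots,y_L$, with outer unit normals $\hat u=(\hat u_1,\dots,\hat u_N)$. The map $y\mapsto A(c+ry)$ scales all volumes by one factor. It therefore carries $\hat\Delta_L$ to an MVES $\hat{\mathcal T}_L$ of the pixels, as in [1, Lemma 1].

- For $u\in\mathbb S^N$ and $h\in\mathbb R^N$, let $\Delta(u,h)=\{y:u_i^Ty\le1-h_i\ \forall i\}$ and $\Delta(u)=\Delta(u,0)$.

- A *frame* is a tuple $v\in\mathbb S^N$ with $v_i^Tv_j=-1/d$ for $i\ne j$. It satisfies $\sum_i v_i=0$ and $\sum_i v_iv_i^T=(N/d)\,\mathrm{Id}$. The set $\mathcal F$ of frames is a copy of the orthogonal group $O(d)$, with Haar probability $\nu$. The simplices $\Delta(v)$ are the regular simplices circumscribed about $\mathcal B$. Their common volume is denoted by $V_0$.

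- The *true frame* is $t_i=(c-e_i)/\|c-e_i\|$. The $j$th abundance of $c+ry$ is
$$(1-\theta\,t_j^Ty)/N.\tag{1}$$

- Let $\mathcal T_a=\mathsf{conv}\{a_1,\dots,a_N\}$ and $\mathcal T_a(\tau)=Ac+\tau(\mathcal T_a-Ac)$. The simplices $\Delta(t)$ and $\Delta(-t)$ correspond to $\mathcal T_a(\theta)$ and $\mathcal T_a(-\theta)$.

- Let $\omega$ be the volume of the unit ball of $\mathbb R^{N-2}$, and put
$$\Lambda=L^{1/N},\qquad \ell=\Big(\frac{\log L}{\omega L}\Big)^{1/N},\qquad \varepsilon=\ell^2/2.$$
Note that $\ell=\Lambda^{-1+o(1)}$ and $1/\Lambda=o(\ell)$.

- For a unit vector $p$, define the *cap* and the *depth*
$$K(p,z)=\{y\in\mathcal B:p^Ty>1-z\varepsilon\},\qquad Z(p)=\varepsilon^{-1}\big(1-\max_{n\le L}p^Ty_n\big).$$
The cap is *empty* (it contains no sample point) exactly when $Z(p)\ge z$. Integrating cross-sections gives, uniformly for bounded $z$,
$$L\,\mathrm{vol}\,K(p,z)=(z^{N/2}+o(1))\log\Lambda.\tag{2}$$

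- Lift $y\in\mathcal B$ to $\tilde y=(y,\sqrt{1-\|y\|^2})$. Then $K(p,z)=\{y:\|\tilde y-\tilde p\|<\ell\sqrt z\}$. Thus caps are metric balls of radius $\ell\sqrt z$, and
$$\big|\sqrt{Z(p)}-\sqrt{Z(p')}\big|\le\|p-p'\|/\ell.\tag{3}$$

- Put $m_k=\sum_{j=1}^k\max(d-j,0)$ and $m=m_N=d(d-1)/2$. The increments of $m_k$ are nonincreasing and not all equal, so
$$m_k>km/N\qquad(1\le k\le N-1).\tag{4}$$
For $|I|=k$, the subtuples $(v_i)_{i\in I}$ of frames form a compact homogeneous manifold of dimension $m_k$. Hence, for $v\in\mathcal F$ and $0<\delta\le1$,
$$\nu\{v':\|v_i'-v_i\|\le\delta\ \ \forall i\in I\}\asymp\delta^{m_k}.\tag{5}$$

- A tuple in $\mathbb S^N$ is *$b$-regular* if it is within $b\ell$ of a frame. A *net* of a set is a subset that comes within $1/\Lambda$ of each of its points. For fixed $b$ and $|I|=k$, the following hold.

  (N1) The $I$-subtuples of $b$-regular tuples have a net of size at most $\Lambda^{m_k+o(1)}$.

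  (N2) Any set of $b$-regular tuples whose $I$-entries lie within $O(\ell)$ of prescribed points has a net of size at most $\Lambda^{m-m_k+o(1)}$.

  Indeed, by (5) and packing, these sets are covered by $O(\ell^{-m_k})$ and $O(\ell^{m_k-m})$ balls of radius $O(\ell)$, respectively. Each ball needs only $(\log L)^{O(1)}$ net points.

**Definition 1** *(Selection functional) Suppose that $g>0$ on $\mathbb S$. Let*
$$\mathcal P=\Big\{x\in[0,\infty)^N:\ \sum_{i\in I}x_i\le m_{|I|}\ \text{ for every } I\subseteq\{1,\dots,N\}\Big\},$$
*and define*
$$\Phi(v)=\max_{x\in\mathcal P}\ \sum_{i=1}^N\Big(\frac{x_i}{g(v_i)}\Big)^{2/N},\qquad v\in\mathcal F.$$

The function $\Phi$ is continuous, and Hölder's inequality gives
$$\Phi(v)\le m^{2/N}\Big(\sum_i g(v_i)^{-2/(N-2)}\Big)^{(N-2)/N}.\tag{6}$$
Equality holds when $N=3$. By (4), it also holds when all $g(v_i)$ are equal.

We need a stable form of the classical fact that the smallest simplices containing a ball are regular. It is proved in Appendix 4.1.

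**Property 1** *Let $\Delta(u,h)$ be a simplex. Let $w_i>0$ be the weights with $\sum w_i=1$ and $\sum w_iu_i=0$, and put $V(u)=\mathrm{vol}\,\Delta(u)$. Then*
$$\mathrm{vol}\,\Delta(u,h)=V(u)\Big(1-\sum_iw_ih_i\Big)^d,\qquad V(u)\ge V_0.\tag{7}$$
*If $V(u)\le(1+\delta)V_0$ with $\delta$ small, then $w_i=1/N+O(\sqrt\delta)$ and $u$ is within $O(\sqrt\delta)$ of a frame.*

## 3. LIMITING BEHAVIOR OF THE MVES

We first treat densities that are positive on the sphere.

**Theorem 1** *Assume (A1)–(A5), $\rho\le\rho^\star$, and $g>0$ on $\mathbb S$. Then the following statements hold a.s.*

(S1): *Every subsequence of $(\hat\Delta_L)$ has a further subsequence converging to $\Delta(v)$ for some maximizer $v$ of $\Phi$.*

(S2): *The volume of Craig's simplex satisfies*
$$\frac{\mathrm{vol}\,\hat{\mathcal T}_L}{\theta^d\,\mathrm{vol}\,\mathcal T_a}=1-\Big(\frac d{2N}\max_{\mathcal F}\Phi+o(1)\Big)\Big(\frac{\log L}{\omega L}\Big)^{2/N}.$$

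For three sources, Craig's criterion therefore selects the circumscribed equilateral triangles whose contact points maximize $g(v_1)^{-2}+g(v_2)^{-2}+g(v_3)^{-2}$.

*Proof:* We start with a lemma that does not need (A5).

**Lemma 1** *Under (A1)–(A4), a.s., the MVES is unique for all large $L$. Moreover, every subsequence has a further subsequence along which $\hat u\to v\in\mathcal F$ and $\hat\Delta_L\to\Delta(v)$.*

Its proof is in Appendix 4.2. Every facet of an MVES touches the sample, so the MVES has $h_i=\varepsilon Z(\hat u_i)$. Its volume is at most $V_0$. Hence, for any sample with $\sup Z\le b$, Property 1 shows that $\hat u$ is $b'$-regular for a constant $b'$ depending on $b$, and that
$$\max_{v\in\mathcal F}\sum_iZ(v_i)-o(1)\ \le\ \frac N{d\varepsilon}\Big(1-\frac{\mathrm{vol}\,\hat\Delta_L}{V_0}\Big)\ \le\ \sum_iZ(\hat u_i)+o(1).\tag{8}$$
The left inequality compares $\hat\Delta_L$ with the smallest enclosing simplex having normals $v$. The right one uses $V(\hat u)\ge V_0$.

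The next two lemmas, proved in Appendices 4.3 and 4.4, control the two sides of (8). Both hold under (A1)–(A5).

**Lemma 2** *A.s., for every integer $b\ge1$ and every nonempty $I$,*
$$\limsup_{L\to\infty}\ \sup_{u\ b\text{-regular}}\ \sum_{i\in I}\min\{g(u_i),b\}\,\min\{Z(u_i),b\}^{N/2}\le m_{|I|}.$$

**Lemma 3** *Let $v\in\mathcal F$. Suppose that the numbers $z_i>0$, $i\in J$, satisfy $\sum_{i\in I}g(v_i)z_i^{N/2}<m_{|I|}$ for every nonempty $I\subseteq J$. Then a.s.*
$$\liminf_{L\to\infty}\ \max_{v'\in\mathcal F}\ \sum_{i=1}^NZ(v_i')\ge\sum_{i\in J}z_i.$$

Every unit vector belongs to a frame. So Lemma 2, with $|I|=1$ and $b$ large, gives
$$\limsup_{L\to\infty}\ \sup\{Z(p):g(p)\ge\gamma\}\le(m_1/\gamma)^{2/N}\qquad\text{for all }\gamma>0.\tag{9}$$
As $\min_{\mathbb S}g>0$, the depths are bounded and (8) applies.

Take a maximizer $v$ of $\Phi$ and an optimal $x\in\mathcal P$. Apply Lemma 3 to the positive numbers among $z_i=((1-\eta)x_i/g(v_i))^{2/N}$, and let $\eta\downarrow0$. This shows that the left side of (8) has lower limit at least $\max\Phi$.

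Next, consider any subsequence along which $\hat u\to v$ and $Z(\hat u_i)\to z_i$. Let $b\to\infty$ in Lemma 2. We find that $z_i=0$ whenever $g(v_i)=\infty$, and that $(g(v_i)z_i^{N/2})_i\in\mathcal P$, with the convention $\infty\cdot0=0$. Together with (8), this gives
$$\max\Phi\le\sum_iz_i\le\Phi(v).\tag{10}$$
Thus $v$ is a maximizer, and the middle term of (8) converges to $\max\Phi$. These are (S1) and (S2). ■

Zeros of the density attract facets. No condition on the order of vanishing is needed.

**Theorem 2** *Assume (A1)–(A5) and $\rho\le\rho^\star$. Suppose that all zeros of $g$ on $\mathbb S$ belong to $\{t_1,\dots,t_N\}$. Then a.s. each zero is a facet normal of every limit point of $(\hat\Delta_L)$. If there are at least $N-2$ zeros, then $\hat{\mathcal T}_L\to\mathcal T_a(\theta)$ a.s. In that case, at $\rho=\rho^\star$,*
$$\hat{\mathcal T}_L\to\mathcal T_a\quad\text{a.s.}$$

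For example, take any continuous density on the unit simplex that is positive inside and zero on the boundary, and condition it on $\|s\|\le\rho^\star$. Craig's criterion is then strongly consistent. This is compatible with the necessity results of [1], [3], which concern exact equality at finite $L$. Some hypothesis on $g$ is unavoidable, because a rotation of $g$ can be absorbed into $A$.

*Proof:* We use the following lemma, proved in Appendix 4.5.

**Lemma 4** *Let $p\in\mathbb S$ satisfy $g(p)=0$, and let $z\ge1$. For each sufficiently small $\delta>0$, the following holds a.s. for all large $L$. Every circular arc in $\mathbb S$ that has diameter at least $\delta/2$ and lies within $\delta$ of $p$ contains a point of depth at least $z$.*

Work on the probability-one event where Lemma 1 and (9) hold, and where Lemma 4 holds for all zeros $p$, integers $z$ and admissible rational $\delta$.

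Two frames with $N-2$ common members agree up to order. Indeed, the vectors having inner product $-1/d$ with each common member form a line, and a line meets $\mathbb S$ in at most two points. So it suffices to prove the first assertion.

Suppose that $\hat u\to v$ along a subsequence, and that some zero $p$ is not a member of $v$. Put $I=\{i:g(v_i)=0\}$. By the preceding paragraph, $|I|\le N-3$. By (9), there is a finite $C$ such that eventually $Z(\hat u_i)\le C$ for all $i\notin I$.

Fix $j\notin I$. Let $\Sigma_L$ be the orbit of $\hat u_j$ under the orthogonal maps that fix every $\hat u_i$, $i\in I$. It is a sphere of dimension $d-1-|I|\ge1$, and it converges to
$$\Sigma=\{y\in\mathbb S:v_i^Ty=-1/d\ \ \forall i\in I\}.$$
We have $p\in\Sigma$, because $p$ and the $v_i$, $i\in I$, are distinct members of the true frame.

Choose an integer $z>2NC$, and then an admissible rational $\delta<\|v_j-p\|$. For large $L$, the sphere $\Sigma_L$ contains a point within $\delta/2$ of $p$. It also contains $\hat u_j$, which is farther than $\delta$ from $p$. A great circle of $\Sigma_L$ through these two points contains an arc as in Lemma 4. So some orthogonal map $Q$ fixes the $\hat u_i$, $i\in I$, and has $Z(Q\hat u_j)\ge z$.

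The tuples $Q\hat u$ and $\hat u$ have the same $V$ and the same weights, and $w_j\to1/N$. Hence, eventually,
$$\sum_iw_iZ(Q\hat u_i)-\sum_iw_iZ(\hat u_i)\ge w_jz-C>0.$$
By (7), an enclosing simplex with normals $Q\hat u$ is smaller than $\hat\Delta_L$. This is a contradiction. ■

We turn to fluctuations, under one more assumption:

- (A6) The minimum $g_0$ of $g$ on $\mathbb S$ is positive and is attained exactly at the members of a frame $v^*$. The density is $C^2$ near each $v_i^*$, and the Hessian $H_i$ of $\log g|_{\mathbb S}$ at $v_i^*$ is positive definite.

By (6), $v^*$ is then the only maximizer of $\Phi$ up to order, so $\hat\Delta_L\to\Delta(v^*)$ a.s. Label $\hat u$ by proximity to $v^*$. Let $Q_L$ be the orthogonal map minimizing $\sum_i\|\hat u_i-Qv_i^*\|^2$, that is, the polar factor of $\sum_i\hat u_iv_i^{*T}$. If the MVES is not unique, or its normals are outside a small fixed neighborhood of $v^*$, set $Q_L=\mathrm{Id}$. Write
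$$Q_L=\exp\big(\Xi_L/\sqrt{\log L}\big),$$
using the principal logarithm, so that $\Xi_L$ is skew-symmetric. The proof of Theorem 1 shows that a.s. $\hat\Delta_L$ is within $O(\ell)$ of $Q_L\Delta(v^*)$. Thus $Q_L$ describes the estimate up to a polynomially small error.

**Theorem 3** *Assume (A1)–(A6) and $\rho\le\rho^\star$. Then $\Xi_L$ converges in distribution to the Gaussian law on skew-symmetric maps with density proportional to $e^{-q(\xi)}$, where*
$$q(\xi)=\frac m{2N^2}\sum_{i=1}^NH_i(\xi v_i^*,\xi v_i^*).$$

*Proof:* Put $\phi=\log(g/g_0)$. The key fact is that Craig's simplex can be rotated by moving only the few sample points near its old and new facets. The next lemma, proved in Appendix 4.6, records the likelihood ratio of this move.

**Lemma 5** *Fix nonrandom sets of $(\log L)^{O(1)}$ rotations that tend uniformly to the identity. There are events $G_L$ with $\Pr\{G_L\}\to1$, and random variables $J_R$, such that for each of these rotations $R$ and each measurable $\chi\ge0$,*
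$$\mathbb E\,\chi(Q_L)\ge\mathbb E\big[1_{G_L}\,\chi(RQ_L)\,e^{J_R}\big].\tag{11}$$
*On $G_L$, with uniform nonrandom bounds on the $o(1)$ terms,*
$$J_R=\sum_i\Big(\frac m{N^2}+o(1)\Big)\big[\phi(Q_Lv_i^*)-\phi(RQ_Lv_i^*)\big]\log L+o(1).\tag{12}$$

The form $q$ is positive definite, and $\phi\ge0$ on $\mathbb S$. Taylor's theorem gives, uniformly for $\xi=o(\sqrt{\log L})$,
$$\frac{m\log L}{N^2}\sum_i\phi\big(e^{\xi/\sqrt{\log L}}v_i^*\big)=(1+o(1))\,q(\xi).\tag{13}$$

We first prove tightness. Choose nonrandom $\eta_L\to0$ such that $\|\Xi_L\|\le\eta_L\sqrt{\log L}$ with probability tending to one. Cover this range by unit lattice cubes. To the cube with center $\zeta$, assign $R=\exp(-\zeta/\sqrt{\log L})$. If $\Xi_L$ lies in that cube, then $RQ_L=\mathrm{Id}+O(1/\sqrt{\log L})$. By (12) and (13), we then have $J_R\ge c_1\|\zeta\|^2-c_2$ on $G_L$, for constants $c_1,c_2>0$. So (11) with $\chi=1$ gives
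$$\Pr\{G_L\text{ holds and }\Xi_L\text{ lies in the cube at }\zeta\}\le e^{c_2-c_1\|\zeta\|^2}.$$
These bounds are summable, so $(\Xi_L)$ is tight.

Now let $\pi$ be a subsequential limit law. Fix a skew-symmetric $\zeta$, and take $R=\exp(\zeta/\sqrt{\log L})$. For bounded $\Xi_L$, multiplication by $R$ replaces $\Xi_L$ by $\Xi_L+\zeta+o(1)$, and $J_R=q(\Xi_L)-q(\Xi_L+\zeta)+o(1)$. Let $f\ge0$ be continuous with compact support. Applying (11) to the test function $fe^q$ of $\Xi_L$ and passing to the limit yields
$$\int f(\xi)e^{q(\xi)}\,d\pi(\xi)\ge\int f(\xi+\zeta)e^{q(\xi)}\,d\pi(\xi).$$
Replacing $f$ by $f(\cdot+\zeta)$ and $\zeta$ by $-\zeta$ gives the reverse inequality. Hence the locally finite measure $e^q\pi$ is translation invariant, and so it is a multiple of Lebesgue measure. ■

Truncated Dirichlet abundances are a customary test model [3], [14]. For them the limits are explicit.

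**Corollary 1** *Assume (A3). Let the $s_n$ be independent symmetric Dirichlet($\alpha$) vectors conditioned on $\|s_n\|\le\rho$, where $1/\sqrt N<\rho\le\rho^\star$. Then a.s.:*

(C1): *If $\alpha>1$, then $\hat{\mathcal T}_L\to\mathcal T_a(\theta)$.*

(C2): *If $\alpha<1$, then $\hat{\mathcal T}_L\to\mathcal T_a(-\theta)$.*

(C3): *If $\alpha=1$, then every $\Delta(v)$, $v\in\mathcal F$, is a limit point of $(\hat\Delta_L)$.*

*Moreover, suppose that $\alpha\ne1$ and that $\tau=\theta\,\mathrm{sign}(\alpha-1)$ is not $1$. Then, in any orthonormal basis, the entries of $\Xi_L$ above the diagonal converge in distribution to independent centered Gaussians of variance*
$$\sigma^2=\frac{(1-\tau)(N-1+\tau)^2}{N(N-2)(\alpha-1)\tau^3}.\tag{14}$$

*Proof:* Let $\alpha\ne1$ and $v^*=\mathrm{sign}(\alpha-1)\,t$. By (1),
$$\log g(y)=\text{const}+\sum_j\beta(v_j^{*T}y),\qquad\beta(x)=(\alpha-1)\log(1-\tau x).$$
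If $\tau=1$, the zeros of $g$ are exactly $t_1,\dots,t_N$, and Theorem 2 applies.

Otherwise we use the classical Hermite interpolation argument for moment problems. Let $P$ be the polynomial of degree at most two that matches $\beta$ at $1$ and matches both $\beta$ and $\beta'$ at $-1/d$. Since $\beta'''<0$, the remainder formula gives
$$\beta(x)-P(x)=\tfrac16\beta'''(x')(x-1)(x+1/d)^2\ge0\qquad(-1\le x\le1)$$
for some intermediate point $x'$. Equality holds only at $1$ and $-1/d$. (If $\tau=-1$, then $\beta(-1)=+\infty$ and the inequality is trivial there.) The sum $\sum_jP(v_j^{*T}y)$ is constant on $\mathbb S$, by the frame identities. Hence $g|_{\mathbb S}$ is minimized exactly at the members of $v^*$.

Differentiating twice along a great circle through $v_i^*$ gives $H_i=\gamma\,\mathrm{Id}$, where
$$\gamma=-\beta'(1)+\beta'(-1/d)+\frac Nd\beta''(-1/d)=\frac{(\alpha-1)N^2\tau^3}{(1-\tau)(d+\tau)^2}>0.$$
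So (A6) holds, which completes (C1) and (C2). Since $\sum_i\|\xi v_i^*\|^2=(2N/d)\sum_{j<k}\xi_{jk}^2$, we obtain
$$q(\xi)=\frac{(N-2)\gamma}{2N}\sum_{j<k}\xi_{jk}^2.$$
This gives (14).

For (C3), consider the event that some limit point lies within $\delta$ of $\Delta(v)$. It is invariant under finite permutations of the sample, so its probability is $0$ or $1$ by the Hewitt–Savage law. By rotational symmetry, the probability does not depend on $v$. By Lemma 1 and compactness, finitely many such events have a union of probability one. So each has probability one. Now use countably many $v$ and $\delta$. ■

For example, take $N=3$, $\rho=1/\sqrt2$ and $\alpha=1/3$. Craig's triangle converges to the true triangle reflected through its centroid. In abundance coordinates, its angle from that limit, multiplied by $\sqrt{\log L}$, is asymptotically standard normal.

## 4. APPENDIX

### 4.1. Proof of Property 1:

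Use orthonormal coordinates in $\mathbf 1^\perp$. Put $W=\sum_iw_iu_iu_i^T$, and let $E$ be the $N\times N$ matrix with rows $\sqrt{w_i}\,(u_i^T,1)$. Then $E^TE=\mathrm{diag}(W,1)$.

The barycentric coordinates of $y$ in $\Delta(u)$ are $w_i(1-u_i^Ty)$. So the matrix with rows $w_i(-u_i^T,1)$ is the inverse of the matrix whose columns are the vertices with a $1$ appended. Taking determinants,
$$V(u)=\frac1{d!}\Big(\det W\prod_iw_i\Big)^{-1/2}.$$
The simplex $\Delta(u,h)$ is a translate of $(1-\sum w_ih_i)\Delta(u)$, which gives the identity in (7).

Since $\mathrm{tr}\,W=\sum w_i=1$, the AM–GM inequality gives $\det W\le d^{-d}$ and $\prod w_i\le N^{-N}$. Frames attain both bounds, so $V(u)\ge V_0$.

A product of positive numbers with fixed sum has a unique, nondegenerate maximum. Hence $V(u)\le(1+\delta)V_0$ forces $w_i=1/N+O(\sqrt\delta)$ and $W=\mathrm{Id}/d+O(\sqrt\delta)$. The identity $E\,\mathrm{diag}(W^{-1},1)E^T=\mathrm{Id}$ gives $u_i^TW^{-1}u_j=-1$ for $i\ne j$. Therefore $u_i^Tu_j=-1/d+O(\sqrt\delta)$. In the Gram–Schmidt basis of $u_1,\dots,u_d$, these $d$ vectors are thus within $O(\sqrt\delta)$ of the first $d$ members of a frame. The relation $\sum w_iu_i=0$ gives the same bound for $u_N$. ■

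### 4.2. Proof of Lemma 1:

By (A4), the sample is a.s. dense in $\mathcal B$, so $\varepsilon\sup Z\to0$. Every MVES has volume at most $V_0$, so (7) gives $V(\hat u)\to V_0$ uniformly over all MVESs. Property 1 and compactness now give the assertion about subsequences. They also show that, for large $L$, no point of $\mathcal B$ lies on two facets of an MVES.

Uniqueness follows from an envelope argument. The minimum enclosing volume $F(y_1,\dots,y_L)$ is a semialgebraic function, and is therefore differentiable outside a null set [15]. So a.s. it is differentiable at the sample for every $L$.

Let $L$ be large, and take any MVES, with normals $u_i$. Moving $y_n$ inside this simplex cannot increase $F$. Hence $\nabla_{y_n}F=0$ if $y_n$ is interior, and $\nabla_{y_n}F$ is a nonnegative multiple of $u_i$ if $y_n$ lies on facet $i$.

These gradients sum to zero, by translation invariance. They are not all zero, since $F$ is positive and homogeneous of degree $d$. Any $d$ of the $u_i$ are linearly independent, so every $u_i$ occurs as the direction of a nonzero gradient. Thus $\nabla F$ determines the normals, and the normals determine the MVES. ■

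### 4.3. Proof of Lemma 2:

Fix $b$, $I$ and $\eta>0$. Put $k=|I|$ and $g_b=\min\{g,b\}$. By (A5), compactness and (2),
$$L\,\mu(K(p,z))\ge\big(g_b(p)z^{N/2}-o(1)\big)\log\Lambda$$
uniformly for $p\in\mathbb S$ and $0\le z\le b$.

Suppose that the supremum in the lemma exceeds $m_k+2\eta$. Move to a nearest point of the net (N1), and round the truncated depths down to a fine fixed grid in $[0,b]$. By (3) and the continuity of $g_b$ on $\mathbb S$, we obtain a net point $(u_i)_{i\in I}$ and grid values $z_i$ such that the caps $K(u_i,z_i)$ are empty and
$$\sum_{i\in I}g_b(u_i)z_i^{N/2}\ge m_k+\eta.$$
For large $L$ these caps are disjoint. Each choice of net point and grid values therefore has probability at most $\Lambda^{-m_k-\eta+o(1)}$. The union over all choices has probability at most $\Lambda^{-\eta+o(1)}$.

This bound is summable along $L_j=\lfloor e^{\sqrt j}\rfloor$, so the Borel–Cantelli lemma proves the claim along that sequence. The claim extends to all $L$, because $\varepsilon Z$ and $\ell$ are eventually nonincreasing in $L$, and $L_{j+1}/L_j\to1$. ■

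### 4.4. Proof of Lemma 3:

By (A5) and (2), there are $\eta>0$ and a small neighborhood $U$ of $v$ in $\mathcal F$ such that, for large $L$,
$$L\sum_{i\in I}\mu(K(v_i',z_i))\le(m_{|I|}-\eta)\log\Lambda\qquad(v'\in U,\ \emptyset\ne I\subseteq J).\tag{15}$$
Take $U$ small enough that caps with different indices never meet for large $L$. Put $D(v')=\bigcup_{i\in J}K(v_i',z_i)$, let $\nu_U$ be $\nu$ conditioned on $U$, and define
$$Y=\int\frac{1\{D(v')\text{ is empty}\}}{(1-\mu(D(v')))^L}\,d\nu_U(v').$$
Then $\mathbb EY=1$.

For a pair $v',v''$, let $a',a''$ be the masses of $D(v'),D(v'')$, and let $a$ be the mass of their intersection. The contribution of this pair to the double integral for $\mathbb EY^2$ is
$$\Big(\frac{1-a'-a''+a}{(1-a')(1-a'')}\Big)^L\le e^{(1+o(1))La}.$$
Let $I$ be the set of indices whose two caps meet. If $I=\emptyset$, the contribution is at most $1$. Otherwise, by (15), it is at most $\Lambda^{m_{|I|}-\eta+o(1)}$. By (5), the pairs with a given $I$ have measure $O(\ell^{m_{|I|}})$. Hence
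$$\mathbb EY^2\le1+\Lambda^{-\eta+o(1)}.$$

Chebyshev's inequality gives $\Pr\{Y=0\}\le\Lambda^{-\eta+o(1)}$. If $Y>0$, some frame $v'$ has $Z(v_i')\ge z_i$ for all $i\in J$. Conclude by Borel–Cantelli along $L_j$ and monotonicity, as in Appendix 4.3. ■

### 4.5. Proof of Lemma 4:

Take $\delta$ so small that $g\le\frac13(2z)^{-N/2}$ within distance $2\delta$ of $p$. On any one of the arcs in question, we can choose at least $c_3/\ell$ points at mutual distances at least $2\ell\sqrt{2z}$. Here $c_3>0$ depends only on $z$ and $\delta$. The caps of depth $2z$ at these points are disjoint. By (2), each is empty with probability at least $\Lambda^{-1/2}$ for large $L$.

Multinomial counts are negatively associated [16]. In particular, the probability that several disjoint sets are all occupied is at most the product of their occupation probabilities. So the probability that none of our caps is empty is at most
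$$(1-\Lambda^{-1/2})^{c_3/\ell}\le\exp(-\Lambda^{1/3})$$
for large $L$.

Each arc has the form $\{k_0+k_1\cos x+k_2\sin x:0\le x\le x_0\}$, with $k_0,k_1,k_2\in\mathcal B$ and $x_0\le2\pi$. So the family of arcs has a net of size $L^{O(1)}$ in the Hausdorff distance. By a union bound and Borel–Cantelli, eventually every net arc contains a point of depth at least $2z$. By (3), every arc in the family then contains a point of depth at least $z$. ■

### 4.6. Proof of Lemma 5:

*Step 1: Conditioning on the empty caps.* Define $z_0$ by $g_0z_0^{N/2}=m/N$. By (6), $\max\Phi=Nz_0$. The limits $z_i$ in (10) satisfy $\sum z_i=Nz_0$ and $g_0\sum z_i^{N/2}\le m$. Strict convexity then gives $Z(\hat u_i)\to z_0$ a.s.

Consequently there are a constant $b$ and a nonrandom sequence $\eta\to0$ such that the following event $G^0$ has probability tending to one:

- the MVES is unique, and $\sup Z\le b$;
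- $\hat u$ is $b$-regular and within $\eta$ of $v^*$;
- $Z(\hat u_i)\ge z_0-\eta$ for all $i$, and the middle term of (8) is at least $Nz_0-\eta$.

Enlarge $b$ so that $g_0b^{N/2}>m_1+m/N+1$. Enlarge $\eta$ so that $\eta\ell\Lambda\to\infty$.

Let $\mathcal U$ be a net, of size at most $\Lambda^{m+o(1)}$, of the $b$-regular tuples within $\eta$ of $v^*$. Round $\hat u$ to a nearest point $\bar u\in\mathcal U$ by a fixed rule. For $u\in\mathcal U$, let $E_u$ be the event that all caps $K(u_i,z_0-2\eta)$ are empty. By (3), $E_{\bar u}$ holds on $G^0$. By (2), $\Pr\{E_u\}\le\Lambda^{-m+o(1)}$. Thus, for any events $F_u$,
$$\Pr\{G^0\cap F_{\bar u}\}\le\sum_{u\in\mathcal U}\Pr\{E_u\cap F_u\}\le\Lambda^{o(1)}\max_{u\in\mathcal U}\Pr\{F_u\mid E_u\}.\tag{16}$$
We may therefore discard any $(\log L)^{O(1)}$ exceptional events whose probabilities given $E_u$ are uniformly bounded by a negative power of $\Lambda$.

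*Step 2: Moving the points.* Fix $u\in\mathcal U$ and one of the rotations $R$. Put $C_i=K(u_i,9b)$. For large $L$, the sets $C_i\cup RC_i$ are pairwise disjoint. Define $\psi=\psi_{u,R}$ as follows:

- on $C_i$, it equals $R$;
- on $RC_i\setminus C_i$, it is the reflection exchanging $Ru_i$ and $u_i$, which maps this set onto $C_i\setminus RC_i$;
- elsewhere, it is the identity.

This is a bijection of $\mathcal B$ that preserves volume and norm. Put $y_n'=\psi(y_n)$, and let $Z'$ be the depth function of the new sample.

Given $E_u$, the $y_n'$ are independent and identically distributed. Call the caps $K(Ru_i,z_0-2\eta)$ the *holes*. On any cap of depth at most $b$, the density of $y_n'$ is at least $g_0-o(1)$ outside the holes. Such a cap meets at most one hole. By (2), (3) and (N1),
$$\Pr\{\sup Z'>b\mid E_u\}\le\Lambda^{m_1-g_0b^{N/2}+m/N+o(1)}.$$
We discard this event. The normals of every MVES of the new sample are then $b'$-regular, for a constant $b'$.

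Call a $b'$-regular tuple $u'$ *near* if, after relabeling, $\|u_i'-Ru_i\|\le2\ell\sqrt b$ for all $i$. Its caps of depth at most $b$ then lie in the sets $RC_i$. Call $u'$ *far* if each entry is at distance at least $4\ell\sqrt b$ from every $u_j$ and every $Ru_j$. Its caps of depth at most $b$ then miss all the sets $C_j\cup RC_j$.

Consider the tuples that are neither near nor far, and that have exactly $k$ entries within $2\ell\sqrt b$ of $\{Ru_1,\dots,Ru_N\}$. Then $0\le k\le N-1$. By (N2), these tuples have a net of size at most $\Lambda^{m-m_{\max(k,1)}+o(1)}$.

Fix a net point and depths $z_i\in[0,b]$ with $\sum z_i\ge Nz_0-2\delta_0$. The corresponding caps are disjoint, and at most $k$ of them meet a hole. By convexity, $g_0\sum z_i^{N/2}\ge m-O(\delta_0)$. So the conditional probability that they are all empty is at most
$$\Lambda^{-m+km/N+O(\delta_0)+o(1)}.$$
Round depths to a grid as in Appendix 4.3 and take a union bound. The conditional probability that $\sup Z'\le b$ and some such tuple has $\sum Z'(u_i')\ge Nz_0-\delta_0$ is at most
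$$\Lambda^{km/N-m_{\max(k,1)}+O(\delta_0)+o(1)}.$$
For a small fixed $\delta_0>0$, the exponent is negative. This follows from (4) if $k\ge1$, and from $m_1>0$ if $k=0$. We discard these events too.

*Step 3: The new MVES.* Work on $G^0$, with $u=\bar u$, outside the discarded events. The empty caps cut off by $\hat\Delta_L$ lie in the sets $C_i$, where $\psi=R$. Hence $R\hat\Delta_L$ encloses the new sample.

Let $\Delta'$ be any MVES of the new sample, with normals $u'$. Then $\mathrm{vol}\,\Delta'\le\mathrm{vol}\,\hat\Delta_L$, so (8) gives $\sum Z'(u_i')\ge Nz_0-o(1)$. By Step 2, $u'$ is near or far.

If $u'$ were far, $\Delta'$ would also enclose the original sample. Uniqueness would give $\Delta'=\hat\Delta_L$, but $\hat u$ is not far. So $u'$ is near. Then $R^{-1}\Delta'$ encloses the original sample, and it must equal $\hat\Delta_L$. We conclude that
$$R\hat\Delta_L\ \text{ is the unique MVES of }y_1',\dots,y_L'.\tag{17}$$

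*Step 4: The likelihood ratio.* Let $J_R=\sum_n[\phi(y_n')-\phi(y_n)]$, summed over the points that move. Let $n(C)$ denote the number of original sample points in $C$.

Given $E_u$, the counts $n(C_i)$ and $n(RC_i)$ are binomial with means $O(\log L)$. We may discard the event that one of them exceeds $\log^2L$. If $C_i\cap RC_i=\emptyset$, then the mean of $n(RC_i)-n(C_i)$ is $(m/N+o(1))\log\Lambda$. This is because $g=g_0+o(1)$ on both sets, while $C_i$ contains a cap conditioned to be empty.

For each fixed $\delta>0$, Chernoff's bound shows that a deviation of $\delta\log\Lambda$ from this mean has probability at most a negative power of $\Lambda$. Use (16), and let $\delta$ tend to zero sufficiently slowly. We may then assume that, for all $R$ and all $i$ with $C_i\cap RC_i=\emptyset$,
$$n(RC_i)-n(C_i)=(m/N^2+o(1))\log L.$$
Let $G_L$ be what remains of $G^0$. Its probability tends to one.

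The function $\phi$ is Lipschitz near each $v_i^*$. If $C_i$ and $RC_i$ are disjoint, their points therefore contribute
$$\big(n(RC_i)-n(C_i)\big)\big(\phi(u_i)-\phi(Ru_i)\big)+O(\ell\log^2L)$$
to $J_R$. If they meet, the contribution is $O(\ell\log^2L)$, and $\phi(u_i)-\phi(Ru_i)=O(\ell)$. Since $u_i=Q_Lv_i^*+O(\ell)$, we obtain (12).

*Step 5: Change of variables.* For fixed $R$, consider the map $(y_n)\mapsto(\psi_{\bar u,R}(y_n))$ on $G_L\subseteq\mathcal B^L$. It is injective: by (17), the image determines $\hat\Delta_L$, hence $\bar u$, hence the bijection $\psi_{\bar u,R}$. It is also an isometry on each of finitely many measurable pieces, so it preserves Lebesgue measure.

This map multiplies the joint density by $e^{J_R}$. By (17), it replaces $Q_L$ by $RQ_L$. Restricting the integral $\mathbb E\,\chi(Q_L)$ to the image of $G_L$ and changing variables proves (11). ■

## 5. CONCLUSION AND FUTURE DIRECTION

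At and below the purity threshold, computing the MVES does not commute with letting $L\to\infty$. The support admits every orientation, but under the boundary conditions of Theorems 1 and 2 the finite-sample estimate follows the density. At the critical level, it converges to the true endmembers for symmetric Dirichlet abundances with $\alpha>1$, and to their reflections through the centroid for $\alpha<1$. Below that level, if $\alpha>1$ and $\rho$ is known, dilating Craig's simplex by $1/\theta$ about its centroid is strongly consistent.

These results concern global minimizers and noise-free data. Under (A6) the convergence is only logarithmic, so a large angular spread should be expected at realistic image sizes. We have not determined the rate in Theorem 2, nor in general which maximizers occur as limits when $\Phi$ has several.
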